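\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Least dependence between marginals of the maximum process\\ of an exchangeable sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $(X_n,n\in\mathbb{N})$ be an infinite exchangeable sequence with a continuous marginal distribution, and let $M_n$ be the largest of its first $n$ terms. Such a sequence is a mixture of i.i.d.\ sequences, and one may expect that mixing can only strengthen the dependence between the maxima at times $n_1<\dots<n_d$. For Kendall's tau we prove that this is true, for every $d$, when $n_d\le 2n_1$, and that the factor $2$ cannot be increased. When consecutive times are at least $n_1$ apart, Kendall's tau is minimized by a sequence with a common random modulus and independent signs. In both regimes the minimum is computed and the minimizers are characterized. For two times the solution is complete: the least Kendall's tau of $(M_n,M_{n+k})$ is $\frac{n}{n+k}$ if $k\le n$, and $1-\frac{2k}{n+k}\bigl(\frac{n}{n+k}\bigr)^{n/k}$ if $k\ge n$. We also find the best pointwise lower bound for the copula of this pair and, for $k=n$, its least Spearman's rho.
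\end{abstract}

\section{Introduction}

Given a sequence of random variables $(X_n,n\in\mathbb{N})$, its maximum process is defined by
\[
M_n=\max(X_1,\dots,X_n).
\]
The dependence between two values of this process was recently studied by Baz and Pellerey~\cite{BP}. They distinguish the dependence created by taking maxima from the one inherited from the initial sequence. For i.i.d.\ variables only the former is present, and $(M_n,M_{n+k})$ has a Marshall--Olkin copula. They prove that, within the Clayton family, a more dependent initial sequence gives more dependent maxima, and they show with a non-exchangeable vector that this principle fails in general~\cite[Examples 3.3 and 3.4]{BP}.

Infinite exchangeable sequences lie between these two situations. Their terms are i.i.d.\ given a common random environment, and the environment produces positive dependence, in the sense that $\operatorname{Cov}(f(X_1),f(X_2))\ge0$ for every bounded measurable $f$. This suggests the question to which the paper is devoted. \emph{Among exchangeable sequences, do the i.i.d.\ ones have the least dependent maxima? If not, which ones do?}

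The question is related to the study of dependence between order statistics. Kendall's tau of two order statistics of an i.i.d.\ sample is computed in~\cite{AGK}. In~\cite{FS} it is shown that sorting a vector with identically distributed components cannot decrease its Kendall's tau, and comparisons for time-transformed exponential models, which are exchangeable, are given in~\cite{KS}. In these works the components of each vector come from a single sample. For samples of increasing size from a general exchangeable sequence, the only bound we know is the inequality $C_{n,n+k}(u,v)\ge\min(u,v)-k/(n+k)$ for the copula of $(M_n,M_{n+k})$, proved in~\cite[Proposition 3.9]{BP}.

There is also a connection with persistence problems, since Kendall's tau measures the probability that the same one of two independent copies of the process is ahead at all the given times. Ben-Naim, Krapivsky and Lemons~\cite{BKL} showed that, for two i.i.d.\ sequences with the same continuous distribution, the first maximum process stays above the second up to time $N$ with probability $\binom{2N}{N}4^{-N}$. This is also the value in Sparre Andersen's theorem for symmetric random walks~\cite{SA}. Bounds on persistence probabilities for sums of exchangeable sign-invariant variables can be found in~\cite{BB,IY}. In our setting the two copies have different environments, so the comparison is between two arbitrary distributions and the probability is no longer universal.

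The answer turns out to depend on the ratio of the times. For two times we prove that, over all exchangeable sequences with continuous marginals,
\begin{equation}\label{eq:main}
\min\tau(M_n,M_{n+k})=
\begin{cases}
\dfrac{n}{n+k}, & k\le n,\\[3mm]
1-\dfrac{2k}{n+k}\left(\dfrac{n}{n+k}\right)^{n/k}, & k\ge n.
\end{cases}
\end{equation}
The first value is the i.i.d.\ one, and for $k<n$ no other sequence attains it. For $k>n$ the only minimizer, up to an increasing transformation, has a common random modulus and independent signs. Each line of~\eqref{eq:main} is a case of a sharp result for any number of times $n_1<\dots<n_d$. The first, Proposition~\ref{prop:close}, holds when $n_d\le2n_1$. The second, Proposition~\ref{prop:far}, holds when all the gaps $n_j-n_{j-1}$ are at least $n_1$, which covers the whole trajectory $(M_1,\dots,M_N)$. The concordance order and Spearman's rho behave differently: for them, the i.i.d.\ pair $(M_n,M_{n+k})$ is never the least dependent one (Section~\ref{sec:copula}).

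In all that follows, exchangeable sequences are infinite and have a continuous marginal distribution.

\section{Preliminaries}

Our starting point is de Finetti's theorem.

\begin{proposition}\cite{Kallenberg}
For every exchangeable sequence $(X_n,n\in\mathbb{N})$ there is a random distribution function $F$ such that, given $F$, the variables $X_n$ are independent with distribution function $F$.
\end{proposition}

Primes will denote an independent copy, and dots will denote derivatives. The function $F$ may have jumps. However, since $P(X_1=X_1')=0$, almost surely $F$ and $F'$ have no common jump. The distribution function of $M_n$ is $G_n(x)=E[F(x)^n]$, which is continuous. Inverses of distribution functions are generalized inverses.

\begin{definition}\cite{Nelsen2002}
Let $\mathbf Y$ be a random vector with $d\ge2$ continuous components. Its probability of concordance and its Kendall's tau are
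\[
c(\mathbf Y)=P(\mathbf Y>\mathbf Y')+P(\mathbf Y<\mathbf Y'),\qquad
\tau(\mathbf Y)=\frac{2^{d-1}c(\mathbf Y)-1}{2^{d-1}-1},
\]
where the inequalities are componentwise.
\end{definition}

Minimizing $\tau$ is thus the same as minimizing $c$. For $d=2$ we have $\tau=2c-1$, and $\tau=-1$ holds only for countermonotone pairs~\cite{EMS}. If $(U,V)$ is distributed according to the copula of a pair, Spearman's rho of the pair is $\rho=12E[UV]-3$. The concordance order between pairs is the pointwise order of their copulas~\cite{Nelsen}.

We will also need a classical fact from the Markov moment problem.

\begin{proposition}\cite{KN,Kerov}\label{prop:markov}
Let $\xi:[0,1]\to[0,1]$ be measurable. For every $y\in[0,1]$ there is a unique probability measure $\mu_y^\xi$ on $[0,y]$ such that
\begin{equation}\label{eq:markov}
\int\frac{\mu_y^\xi(dt)}{1-zt}=\exp\int_0^y\frac{z\,\xi(x)}{1-zx}\,dx,\qquad |z|<1.
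\end{equation}
\end{proposition}

We recall the reason. If $\xi$ is the indicator of finitely many disjoint intervals $[a_i,b_i]\subset(0,y)$, the right-hand side is $\prod_i(1-a_iz)/(1-b_iz)$. Its zeros and poles interlace, so its partial fraction expansion has positive coefficients. These indicators are weak$^*$ dense among the functions from $[0,y]$ to $[0,1]$, and the probability measures on $[0,y]$ form a weakly compact set. Uniqueness holds because~\eqref{eq:markov} determines the moments.

\section{The maximum process of an exchangeable sequence}

Fix $d\ge2$ and times $n_1<\dots<n_d$, and write $\mathbf M=(M_{n_1},\dots,M_{n_d})$. It is convenient to measure time in units of $n_1$. Let $n_0=0$ and
\[
s_j=n_j/n_1,\qquad \kappa_j=s_j-s_{j-1},
\]
so that $s_0=0$ and $s_1=\kappa_1=1$. For $x\in(0,1]$, let $T(x)$ be the strictly lower triangular matrix, indexed by $0,\dots,d$, with entries
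\[
T_{ji}(x)=\kappa_{i+1}\,x^{s_j-s_i-1},\qquad i<j.
\]
These entries are integrable on $(0,1]$. Given a measurable $\xi:[0,1]\to[0,1]$, define $g_0=1$ and
\begin{equation}\label{eq:rec}
g_j(x)=\int_0^x\xi(y)\sum_{i<j}T_{ji}(y)g_i(y)\,dy\quad(1\le j\le d),\qquad L(\xi)=g_d(1).
\end{equation}
By induction, $0\le g_j(x)\le x^{s_j}$. The first result reduces the comparison of two distributions to a single function $\xi$.

\begin{proposition}\label{prop:rep}
Let $F$ and $F'$ be fixed distribution functions with no common jump. Let $(X_n)$ and $(X_n')$ be independent i.i.d.\ sequences with these distributions. There is a measurable $\xi:[0,1]\to[0,1]$, depending only on $F$, $F'$ and $n_1$, such that
\[
P(\mathbf M>\mathbf M')=L(\xi),\qquad P(\mathbf M<\mathbf M')=L(1-\xi).
\]
Interchanging $F$ and $F'$ replaces $\xi$ by $1-\xi$. Moreover,
\begin{itemize}
\item[(a)] $\xi=1/2$ a.e.\ if and only if $F=F'$;
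\item[(b)] if $\xi=\mathbf 1_{(a,1]}$ a.e.\ for some $a\in(0,1)$, then $F(X_1')=a^{1/n_1}$ almost surely.
\end{itemize}
\end{proposition}

\begin{proof}
The variables $V_l=\max(X_l,X_l')$ have distribution function $H=FF'$. Using auxiliary independent standard uniform variables $\vartheta_l$, set
\[
Y_l=\bigl((1-\vartheta_l)H(V_l-)+\vartheta_lH(V_l)\bigr)^{n_1}.
\]
This is a power of the distributional transform~\cite{Ruschendorf}. Hence $P(Y_l\le x)=x^{1/n_1}$ on $[0,1]$, and $V_l=H^{-1}(Y_l^{1/n_1})$ almost surely. Define
\[
\xi(x)=P(X_1>X_1'\mid Y_1=x).
\]
Ties between the two sequences have probability zero. Therefore, if $Y_l$ is the largest of $Y_1,\dots,Y_m$, then almost surely $M_m>M_m'$ if and only if $X_l>X_l'$.

We claim that
\begin{equation}\label{eq:meaning}
g_j(x)=P\Bigl(\max_{l\le n_j}Y_l\le x,\ M_{n_1}>M'_{n_1},\dots,M_{n_j}>M'_{n_j}\Bigr).
\end{equation}
Decompose this event according to the index $l\in(n_i,n_{i+1}]$, $i<j$, and the value $y\le x$ of the largest of $Y_1,\dots,Y_{n_j}$. There are $n_1\kappa_{i+1}$ such indices, and $Y_l$ has density $y^{1/n_1-1}/n_1$. The conditions at times $n_{i+1},\dots,n_j$ reduce to $X_l>X_l'$, which contributes $\xi(y)$. The other indices in $(n_i,n_j]$ contribute $y^{(n_j-n_i-1)/n_1}$. By induction, the first $n_i$ indices contribute $g_i(y)$. The product of these factors is $\xi(y)T_{ji}(y)g_i(y)$, which proves~\eqref{eq:meaning}. The two formulas follow by taking $j=d$ and $x=1$, and by symmetry.

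If $F=F'$, then $\xi=1/2$ by symmetry. Conversely, $\xi=1/2$ gives the equality of measures $F'\,dF=F\,dF'=dH/2$. A jump of $H$ would then be a common jump of $F$ and $F'$, so $H$ is continuous. On $\{H>0\}$ we have $dF/F=dF'/F'=dH/(2H)$, and integrating up to $+\infty$ gives $F=F'=\sqrt H$ there. Since $H$ takes arbitrarily small positive values, $F=F'=0$ on $\{H=0\}$. This proves (a).

Under the assumption of (b), the events $\{X_l>X_l'\}$ and $\{Y_l>a\}$ coincide almost surely. Thus $X_1<X_1'$ and $X_2>X_2'$ imply $V_1\le V_2$, that is, $X_1'\le X_2$. It follows that
\[
0=P(X_1\le X_2,\ X_2'<X_2<X_1')=E\bigl[F(X_2);\,X_2'<X_2<X_1'\bigr].
\]
Since $F(X_2)>0$ almost surely, we get $E[(F(X_1')-F(X_2'))_+]=P(X_2'<X_2<X_1')=0$. So $F(X_1')$ is almost surely equal to its mean, which is $P(X_1<X_1')=a^{1/n_1}$.
\end{proof}

For an exchangeable sequence, conditioning on $(F,F')$ now gives
\begin{equation}\label{eq:c}
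c(\mathbf M)=E\bigl[L(\xi)+L(1-\xi)\bigr].
\end{equation}
When $\xi=1/2$, the recursion~\eqref{eq:rec} yields $g_j(x)=\gamma_jx^{s_j}$ with $2s_j\gamma_j=(s_{j-1}+s_j)\gamma_{j-1}$. The probability of concordance in the i.i.d.\ case is therefore
\begin{equation}\label{eq:iid}
2L(1/2)=\prod_{j=2}^d\frac{n_{j-1}+n_j}{2n_j}.
\end{equation}
For the times $1,\dots,N$ this is the formula of~\cite{BKL}.

The threshold in~\eqref{eq:main} is already visible at this point. For the two times $n$ and $n+k$, with $\kappa=k/n$,
\[
L(\xi)=\int_0^1\xi(y)y^\kappa\,dy+\kappa\iint_{x<y}\xi(x)\xi(y)y^{\kappa-1}\,dx\,dy.
\]
Writing $\eta=\xi-1/2$ and $R(x)=\int_0^x\eta$, an integration by parts gives
\begin{equation}\label{eq:two}
L(\xi)+L(1-\xi)-2L(1/2)=\kappa R(1)^2+\kappa(1-\kappa)\int_0^1R(x)^2x^{\kappa-2}\,dx.
\end{equation}
The coefficient of the integral changes sign at $k=n$.

\subsection{Marginals at close times}

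For larger $d$, the functional $L$ is a polynomial of degree $d$. We show that it is convex as long as the last time is at most twice the first.

\begin{proposition}\label{prop:close}
Let $(X_n,n\in\mathbb{N})$ be exchangeable and let $n_1<\dots<n_d\le2n_1$. Then
\[
c(M_{n_1},\dots,M_{n_d})\ge\prod_{j=2}^d\frac{n_{j-1}+n_j}{2n_j},
\]
so that i.i.d.\ sequences minimize Kendall's tau. If $d\ge3$ or $n_d<2n_1$, they are the only minimizers. If $d=2$ and $n_2=2n_1$, equality holds if and only if $P(M_{n_1}>M'_{n_1}\mid F,F')=1/2$ almost surely.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:rep}(a), $R$ vanishes identically with probability one if and only if $F=F'$ almost surely. As $F$ and $F'$ are independent, this means that the sequence is i.i.d. Also, $R(1)=P(M_{n_1}>M'_{n_1}\mid F,F')-1/2$ by~\eqref{eq:meaning}. For $d=2$, all the assertions thus follow from~\eqref{eq:c}--\eqref{eq:two}.

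Let $d\ge3$ and put $\ell(\epsilon)=L(1/2+\epsilon\eta)$ for $|\epsilon|\le1$. It suffices to prove that $\ddot\ell>0$ unless $R\equiv0$, since then $\ell(1)+\ell(-1)>2\ell(0)$.

Fix $\epsilon$ and write $\zeta=1/2+\epsilon\eta$, which takes values in $[0,1]$. For $0\le x\le y\le1$, define
\[
\Phi(y,x)=I+\sum_{m=1}^d\int_{x<x_1<\dots<x_m<y}\zeta(x_m)T(x_m)\cdots\zeta(x_1)T(x_1)\,dx_1\cdots dx_m.
\]
This matrix is lower triangular, with nonnegative entries and unit diagonal. The matrix $W(x)=\Phi(x,0)$ solves $\dot W=\zeta TW$, and $\Phi(y,x)=W(y)W(x)^{-1}$. Let $e_0,\dots,e_d$ be the canonical basis. The solution of~\eqref{eq:rec} associated with $\zeta$ is $g(x)=W(x)e_0$, so $\ell(\epsilon)=e_d^\top W(1)e_0$. Differentiating the finite sum twice in $\epsilon$ gives
\begin{equation}\label{eq:second}
\ddot\ell(\epsilon)=2\iint_{x<y}\eta(x)\eta(y)K(x,y)\,dx\,dy,
\end{equation}
where
\[
K(x,y)=e_d^\top\Phi(1,y)T(y)\Phi(y,x)T(x)g(x)=e_d^\top W(1)B(y)B(x)e_0,\qquad B=W^{-1}TW.
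\]
The matrix $B$ is locally absolutely continuous on $(0,1]$. In its derivative the two terms containing $\zeta T^2$ cancel, so
\begin{equation}\label{eq:B}
\dot B=W^{-1}\dot TW.
\end{equation}

The assumption $s_d\le2$ provides two sign conditions. First, for $1\le i<j$ we have $s_j-s_i\le1$, and hence $\dot T_{ji}\le0$. Second, the components $0$ and $1$ of $\dot Tg$ vanish, while for $j\ge2$ the bound $g_i(x)\le x^{s_i}$ gives
\begin{equation}\label{eq:sign}
(\dot Tg)_j(x)\ge x^{s_j-2}\Bigl(s_j-1+\sum_{i=1}^{j-1}\kappa_{i+1}(s_j-s_i-1)\Bigr)
=x^{s_j-2}\sum_{i=1}^{j-1}\kappa_{i+1}(s_j-s_i)>0.
\end{equation}
Here we used $\kappa_2+\dots+\kappa_j=s_j-1$. These components are integrable, being at most $(s_j-1)x^{s_j-2}$. Moreover, $(Tg)_1=1$ and $(Tg)_j(x)\le s_jx^{s_j-1}$, so $B(x)e_0\to e_1$ as $x\to0$.

Consider the vector measure $\alpha$ and the matrix measure $\beta$ given by
\[
\alpha(du)=e_1\,\delta_0(du)+\dot T(u)g(u)\,du,\qquad
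\beta(dv)=T(1)\,\delta_1(dv)-\dot T(v)\,dv.
\]
By~\eqref{eq:B},
\[
B(x)e_0=\int_{[0,x]}W(u)^{-1}\alpha(du),\qquad
B(y)=\int_{[y,1]}W(v)^{-1}\beta(dv)W(v).
\]
Consequently $K(x,y)=\Gamma([0,x]\times[y,1])$ for $0<x<y\le1$, where
\[
\Gamma(du,dv)=e_d^\top\Phi(1,v)\,\beta(dv)\,\Phi(v,u)\,\alpha(du),\qquad 0\le u<v\le1.
\]
The measure $\Gamma$ is positive. Indeed, $\Phi(v,u)\alpha(du)$ is nonnegative and its component $0$ vanishes, while $\beta$ is nonnegative outside column $0$. Since $K$ is integrable, Fubini's theorem turns~\eqref{eq:second} into
\[
\ddot\ell(\epsilon)=\int\bigl(R(v)-R(u)\bigr)^2\,\Gamma(du,dv)
\ge\kappa_d\int_0^1\bigl(R(1)-R(u)\bigr)^2(\dot Tg)_{d-1}(u)\,du.
\]
For the inequality we kept only the line $v=1$, the entry $T_{d,d-1}(1)=\kappa_d$ and the diagonal of $\Phi(1,u)$. As $d-1\ge2$, \eqref{eq:sign} shows that the last integral is positive unless $R$ is constant, that is, unless $R\equiv0$.
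\end{proof}

For $k>n$ the inequality fails even for a mixture of two stochastically ordered distributions that are arbitrarily close to each other.

\begin{example}
Let $k>n$, $0<\epsilon\le1/8$ and $h(t)=(\epsilon-|t-1/2|)_+$. Let $F$ equal $F_1$ or $F_2$ with probability $1/2$ each, where $F_1(t)^n=t$ and $F_2(t)^n=t+h(t)$ on $[0,1]$. For the pair $(F_1,F_2)$, \eqref{eq:meaning} gives
\[
2R\bigl(t(t+h(t))\bigr)=P(M_n'<M_n\le t)-P(M_n<M_n'\le t)=2\int_0^th-t\,h(t).
\]
Thus $R(1)=\epsilon^2$ and $|R(1/4+\epsilon/2)|\ge3\epsilon/16$. Since $|\dot R|\le1/2$, we have $|R|\ge\epsilon/8$ on a subinterval of $[1/4,1/2]$ of length $\epsilon/4$. In~\eqref{eq:two}, the positive term has order $\epsilon^4$, and the negative one has order at least $\epsilon^3$. Hence $\tau(M_n,M_{n+k})<n/(n+k)$ for small $\epsilon$.
\end{example}

\subsection{Marginals at distant times}

At distant times, the place of the i.i.d.\ sequences is taken by the following ones.

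\begin{definition}
A random sign sequence with parameter $p\in(0,1)$ is a sequence distributed as $(\psi(\varepsilon_nZ),n\in\mathbb{N})$. Here $Z,\varepsilon_1,\varepsilon_2,\dots$ are independent, $Z$ is standard uniform, $P(\varepsilon_n=-1)=p=1-P(\varepsilon_n=1)$, and $\psi$ is strictly increasing on $(-1,0)\cup(0,1)$.
\end{definition}

Such a sequence is exchangeable and has a continuous marginal. Of two independent copies, the one with the larger $Z$ is behind until its first positive sign, and ahead from then on. Therefore
\begin{equation}\label{eq:signc}
c(M_{n_1},\dots,M_{n_d})=1-(p^{n_1}-p^{n_d}).
\end{equation}
For $n<N$, the function $p^n-p^N$ attains its maximum $\Delta_{n,N}$ on $[0,1]$ at $p_{n,N}$, where
\[
p_{n,N}=\Bigl(\frac nN\Bigr)^{1/(N-n)},\qquad
\Delta_{n,N}=\frac{N-n}{N}\Bigl(\frac nN\Bigr)^{n/(N-n)}.
\]
To show that no exchangeable sequence is less concordant, we first bound $L(\xi)$ by a single moment of the measure in Proposition~\ref{prop:markov}.

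\begin{proposition}\label{prop:moment}
If $n_j-n_{j-1}\ge n_1$ for $j=2,\dots,d$, then $L(\xi)\ge\int t^{s_d}\,\mu_1^\xi(dt)$ for every measurable $\xi:[0,1]\to[0,1]$.
\end{proposition}

\begin{proof}
For every $\varphi\in C^1[0,1]$ we have
\begin{equation}\label{eq:flow}
\int\varphi\,d\mu_x^\xi=\varphi(0)+\int_0^x\xi(y)\int\frac{\varphi(y)-\varphi(t)}{y-t}\,\mu_y^\xi(dt)\,dy,
\end{equation}
where the quotient is $\dot\varphi(y)$ at $t=y$. Indeed, for $\varphi(t)=1/(1-zt)$ the quotient equals $z/((1-zy)(1-zt))$, and~\eqref{eq:flow} follows by differentiating~\eqref{eq:markov} in $y$. Comparing powers of $z$ gives~\eqref{eq:flow} for polynomials, which are dense in $C^1[0,1]$.

By assumption, all the $\kappa_j$ are at least $1$. So, for $0\le t\le y$ and $y>0$, convexity gives
\[
y^{s_j}-t^{s_j}=\sum_{i<j}t^{s_i}y^{s_j-s_{i+1}}\bigl(y^{\kappa_{i+1}}-t^{\kappa_{i+1}}\bigr)\le(y-t)\sum_{i<j}T_{ji}(y)\,t^{s_i}.
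\]
Let $m_0=1$ and $m_j(x)=\int t^{s_j}\mu_x^\xi(dt)$. Applying~\eqref{eq:flow} to $\varphi(t)=t^{s_j}$, we obtain
\[
m_j(x)\le\int_0^x\xi(y)\sum_{i<j}T_{ji}(y)m_i(y)\,dy.
\]
Comparison with~\eqref{eq:rec} gives $m_j\le g_j$ by induction on $j$.
\end{proof}

When all the $\kappa_j$ equal $1$, the proof gives an equality, and~\eqref{eq:markov} becomes the analogue for maxima of Sparre Andersen's exponential formula~\cite{SA}.

Now let $q_+(z)$ and $q_-(z)$ be the functions~\eqref{eq:markov} with $y=1$ for $\xi$ and $1-\xi$, and let $\nu=\mu_1^\xi+\mu_1^{1-\xi}$. Then $q_+(z)q_-(z)=1/(1-z)$. The coefficient of $z$ in this identity and the inequality $q_++q_-\ge2\sqrt{q_+q_-}$ give
\begin{equation}\label{eq:nu}
\nu([0,1])=2,\qquad\int t\,\nu(dt)=1,\qquad\int\frac{\nu(dt)}{1-zt}\ge\frac{2}{\sqrt{1-z}}\quad(0<z<1).
\end{equation}

\begin{proposition}\label{prop:far}
Let $(X_n,n\in\mathbb{N})$ be exchangeable and let $n_j-n_{j-1}\ge n_1$ for $j=2,\dots,d$. Then
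\[
c(M_{n_1},\dots,M_{n_d})\ge1-\Delta_{n_1,n_d}.
\]
Equality holds for random sign sequences with parameter $p_{n_1,n_d}$. If $n_d>2n_1$, it holds only for them.
\end{proposition}

\begin{proof}
The bound is attained by~\eqref{eq:signc}. If $n_d=2n_1$, then $d=2$, the bound is $3/4$, and Proposition~\ref{prop:close} applies. Assume then that $s=s_d>2$, and write
\[
p=p_{n_1,n_d},\qquad a=p^{n_1}=s^{-1/(s-1)},\qquad\Delta=\Delta_{n_1,n_d}=a-a^s,\qquad z=\frac{2a-1}{a^2}.
\]
Since $2^{s-1}>s$, we have $1/2<a<1$. Hence $0<z<1$ and $1-za=\sqrt{1-z}=(1-a)/a$.

We first prove that
\begin{equation}\label{eq:key}
t-t^s\le\frac{\Delta}{a^2}\,\frac{t(1-t)}{1-zt},\qquad0\le t\le1,
\end{equation}
with equality only at $0$, $a$ and $1$. Let $\chi(t)=\Delta a^{-2}(1-t)-(1-t^{s-1})(1-zt)$. Using $a^{s-1}=1/s$, we find $\chi(1)=\chi(a)=0$ and
\[
\dot\chi(a)=\frac{s-1}{s}\Bigl(-\frac1a+\frac{1-a}{a^2}+z\Bigr)=0.
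\]
The second derivative $\ddot\chi(t)=(s-1)t^{s-3}(s-2-zst)$ has only one positive zero, which is simple. By Rolle's theorem, $\chi$ has at most three positive zeros counted with multiplicity. They are thus a double zero at $a$ and a simple zero at $1$. Since $\chi(t)\to-\infty$ as $t\to\infty$, we get $\chi>0$ on $(0,1)\setminus\{a\}$, which proves~\eqref{eq:key}.

Next, the identity
\[
\frac{t(1-t)}{1-zt}=\frac tz+\frac{1-z}{z^2}\Bigl(1-\frac1{1-zt}\Bigr)
\]
and~\eqref{eq:nu} give
\[
\int\frac{t(1-t)}{1-zt}\,\nu(dt)\le\frac{2-z-2\sqrt{1-z}}{z^2}=\frac1{(1+\sqrt{1-z})^2}=a^2.
\]
Combining this with Proposition~\ref{prop:moment} and~\eqref{eq:key}, we obtain
\begin{equation}\label{eq:chain}
1-L(\xi)-L(1-\xi)\le\int(t-t^s)\,\nu(dt)\le\Delta.
\end{equation}
The bound now follows from~\eqref{eq:c}.

Suppose that the bound is attained. Then both inequalities in~\eqref{eq:chain} are equalities for almost every $(F,F')$. For such a pair, $\nu$ is concentrated on $\{0,a,1\}$ and $\nu(\{a\})=1$. By~\eqref{eq:nu}, $\nu=a\delta_0+\delta_a+(1-a)\delta_1$. Thus, for $|w|<1$,
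\[
q_+(w)+q_-(w)=\frac1{1-aw}+\frac{1-aw}{1-w},\qquad q_+(w)q_-(w)=\frac1{1-w}.
\]
The product of the analytic functions $q_\pm(w)-1/(1-aw)$ is therefore zero, so one of them vanishes identically. Since~\eqref{eq:markov} determines the moments of $\xi$, either $1-\xi$ or $\xi$ equals $\mathbf 1_{[0,a]}$ a.e. By Proposition~\ref{prop:rep}(b), either $F=p$ almost everywhere with respect to $dF'$, or the same holds with $F$ and $F'$ interchanged.

It remains to identify $F$. Define the random points
\[
l_0=\inf\{F>0\},\qquad l=\inf\{F\ge p\},\qquad r=\inf\{F>p\},\qquad r_0=\sup\{F<1\},
\]
the first and the last possibly infinite. We have shown that, almost surely, $[l_0',r_0']\subseteq[l,r]$ or $[l_0,r_0]\subseteq[l',r']$. In both cases the i.i.d.\ open intervals $(l_0,l)$ and $(l_0',l')$ are disjoint. Every rational number then lies in $(l_0,l)$ with probability zero, so $l_0=l$ almost surely. In the same way, $r_0=r$. Hence $F$ is the distribution function of $p\delta_l+(1-p)\delta_r$.

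Since $X_1$ is continuous, so are $l$ and $r$, and their quantile functions $Q_l$ and $Q_r$ are strictly increasing. The inclusions above give $(l-l')(r-r')<0$ almost surely. Thus $(l,r)$ is countermonotone, and is distributed as $(Q_l(1-Z),Q_r(Z))$ with $Z$ standard uniform. From $l\le r$ we get $\sup Q_l\le\inf Q_r$. The function defined by $\psi(-t)=Q_l(1-t)$ and $\psi(t)=Q_r(t)$, for $0<t<1$, is therefore strictly increasing, and $(X_n)$ is a random sign sequence with parameter $p$.
\end{proof}

For two times, the two regimes cover all the cases.

\begin{corollary}\label{cor:two}
Let $n,k\in\mathbb{N}$. The values of $\tau(M_n,M_{n+k})$ over all exchangeable sequences form the interval $[\tau_*,1]$, where $\tau_*$ is the right-hand side of~\eqref{eq:main}. The i.i.d.\ sequences attain $\tau_*$ if and only if $k\le n$.
\end{corollary}

\begin{proof}
The minimum and the minimizers are given by Propositions~\ref{prop:close} and~\ref{prop:far}. For the other values, take a minimizer with values in $(0,1)$. Use it with probability $w$, and otherwise let all the $X_n$ equal a single uniform variable on $(1,2)$. Two copies can be discordant only if both use the minimizer, so $1-\tau=w^2(1-\tau_*)$.
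\end{proof}

In particular, Kendall's tau can be negative exactly when $\Delta_{n,n+k}>1/2$, that is, when $k/n$ exceeds a constant approximately equal to $3.40$. Random sign sequences also show that the factor $2$ in Proposition~\ref{prop:close} cannot be increased in any dimension.

\begin{example}
Fix $d\ge2$ and $\gamma>2$, and take the times $n,n+1,\dots,n+d-2,\lfloor\gamma n\rfloor$. As $n\to\infty$, the i.i.d.\ value~\eqref{eq:iid} and the least value of~\eqref{eq:signc} tend, respectively, to
\[
1-\frac{\gamma-1}{\gamma}\cdot\frac12\qquad\text{and}\qquad1-\frac{\gamma-1}{\gamma}\cdot\gamma^{-1/(\gamma-1)}.
\]
The second limit is smaller, so i.i.d.\ sequences are not minimizers for large $n$.
\end{example}

\subsection{Concordance order and Spearman's rho}\label{sec:copula}

One may wonder whether, for $k\le n$, the inequality for Kendall's tau comes from an inequality between copulas. It does not, as the next result shows. In this subsection $N=n+k$ and $\theta=n/N$, and $C_{n,N}$ is the copula of $(M_n,M_N)$.

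\begin{proposition}\label{prop:copula}
For $u,v\in(0,1)$, let $\lambda=\lambda(u,v)$ be the unique positive solution of
\[
\lambda^\theta(1-v+\lambda)^{1-\theta}=u.
\]
The minimum of $C_{n,N}(u,v)$ over all exchangeable sequences is $\min(\lambda,v)$. It is strictly smaller than the i.i.d.\ value whenever $u<v^\theta$. No exchangeable sequence attains it at all points, so the pairs $(M_n,M_N)$ have no least element in the concordance order.
\end{proposition}

\begin{proof}
Note that $\lambda<v$ if and only if $u<v^\theta$. Let $x=G_n^{-1}(u)$, $y=G_N^{-1}(v)$ and $C=C_{n,N}(u,v)$. If $x\ge y$, then $C=v$. If $x<y$, put $A=F(x)$ and $B=F(y)$, so that $A\le B$ and
\[
u=E[A^n],\qquad v=E[B^N],\qquad C=E[A^nB^k].
\]
We have
\begin{equation}\label{eq:AB}
A^n\le(A^nB^k)^\theta\,(1-B^N+A^nB^k)^{1-\theta},
\end{equation}
because for $A>0$ this simplifies to $A^n(1-B^N)\le B^n(1-B^N)$. H\"older's inequality gives $u\le C^\theta(1-v+C)^{1-\theta}$, that is, $C\ge\lambda$. This proves the lower bound.

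If $\lambda\ge v$, every sequence attains it, since $C\le v$. If $\lambda<v$, let $w=1-v+\lambda$ and $t=(\lambda/w)^{1/N}$. With probability $w$, let $F$ spread mass $t$ uniformly on $(0,1)$ and mass $1-t$ uniformly on $(2,3)$. Otherwise, let $F$ be uniform on $(1,2)$. Then
\[
G_n(1)=wt^n=u,\qquad G_N(2)=wt^N+1-w=v,\qquad P(M_n\le1,M_N\le2)=wt^N=\lambda.
\]
For an i.i.d.\ sequence and $u<v^\theta$, we have $0<A<B<1$. Then~\eqref{eq:AB} is strict, and so $C>\lambda$.

Finally, suppose that one sequence attains the bound everywhere. For $x$ with $0<G_1(x)<1$, we have $C_{n,N}(G_n(x),G_N(x))=G_N(x)$, and hence $G_n(x)\ge G_N(x)^\theta$. This forces equality in Jensen's inequality $E[F(x)^n]\le E[F(x)^N]^\theta$, so $F(x)$ is deterministic. The sequence is then i.i.d., which contradicts the previous paragraph.
\end{proof}

Since $\lambda\le u^{1/\theta}(1-v)^{-k/n}$, the minimum is below $uv$ for small $u$. Thus even two consecutive maxima of an exchangeable sequence need not be positively quadrant dependent.

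For Spearman's rho, the Marshall--Olkin copula of the i.i.d.\ case gives the value $3n/(3n+2k)$; see~\cite[Corollary 3.1]{BP} and~\cite[Chapter 5]{Nelsen}. This value is never the minimum.

\begin{proposition}\label{prop:rho}
For all $n,k\in\mathbb{N}$, a random sign sequence with parameter $p_{n,N}$ satisfies
\[
\rho(M_n,M_N)=1-2\Delta_{n,N}<\frac{3n}{3n+2k}.
\]
For $k=n$ it is a minimizer: every exchangeable sequence satisfies $\rho(M_n,M_{2n})\ge1/2$.
\end{proposition}

\begin{proof}
Let $(A_i,B_i)$, $i=1,2,3$, be independent copies of $(M_n,M_N)$, and put $U_i=G_n(A_i)$ and $V_i=G_N(B_i)$. Let $D=\{A_1<A_2<A_3,\ B_3<B_1\}$. Using $t_+=(|t|+t)/2$, we get
\begin{equation}\label{eq:rho}
P(D)=E[(U_3-U_1)_+;\,V_3<V_1]=\frac1{12}+\frac12E[U_1(1-2V_1)]=\frac{1-\rho}{12}.
\end{equation}
By symmetry, $6P(D)$ is the probability that the copies which are last and first at time $n$ are in the opposite order at time $N$. For random sign sequences, the copy with the largest $Z$ is last until its first positive sign, and first afterwards. The event therefore occurs exactly when that sign appears in $(n,N]$, and so $\rho=1-2\Delta_{n,N}$.

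With $\kappa=k/n$, the claimed strict inequality reads $(1+\kappa)^{1/\kappa}<2+1/(1+\kappa)$. Both sides decrease in $\kappa$. On the intervals $(0,1/3]$, $[1/3,1]$ and $[1,\infty)$, the left side is at most $e$, $64/27$ and $2$, respectively. The right side is at least $11/4$, at least $5/2$, and greater than $2$.

Now let $k=n$ and consider any exchangeable sequence. The variables $U=G_n(M_n)$ and $U^*=G_n(\max(X_{n+1},\dots,X_{2n}))$ are standard uniform and conditionally i.i.d., so their covariance is nonnegative. Since $A_3\le B_3$,
\[
P(D)\le P(A_1<A_2<A_3<B_1)=\frac12E\bigl[(U^*-U)_+^2\bigr]=\frac14E\bigl[(U^*-U)^2\bigr]\le\frac1{24}.
\]
By~\eqref{eq:rho}, $\rho\ge1/2=1-2\Delta_{n,2n}$.
\end{proof}

\subsection{Asymptotic results}

It is shown in~\cite[Proposition 3.9]{BP} that $C_{n,n+k}$ is within $k/(n+k)$ of the comonotone copula, and hence converges to it when $k/n\to0$. Proposition~\ref{prop:copula} gives the optimal constant, which is asymptotic to $k/(en)$ in that regime.

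\begin{corollary}
Let $n,k\in\mathbb{N}$ and $\Delta=\Delta_{n,n+k}$. For every exchangeable sequence,
\[
\max_{u,v\in[0,1]}\bigl(\min(u,v)-C_{n,n+k}(u,v)\bigr)\le\frac{\Delta}{1+\Delta},
\]
and equality holds for some exchangeable sequence.
\end{corollary}

\begin{proof}
Write $C=C_{n,n+k}(u,v)$ and $\theta=n/(n+k)$, and suppose that $\delta=\min(u,v)-C>0$. Then $C\ge\lambda(u,v)$, so
\[
C+\delta\le u\le C^\theta(1-v+C)^{1-\theta}\le C^\theta(1-\delta)^{1-\theta}.
\]
With $q=C/(1-\delta)\in[0,1]$, this gives $\delta/(1-\delta)\le q^\theta-q\le\Delta$. For equality, take $\delta=\Delta/(1+\Delta)$, $q=p_{n,n+k}^{\,n+k}$ and $u=v=\delta+q(1-\delta)$. Then $\lambda(u,v)=u-\delta$, and this value is attained by Proposition~\ref{prop:copula}.
\end{proof}

We end with the whole trajectory. Let $c_1=1$ and $c_N=c(M_1,\dots,M_N)$, which is the probability that two independent copies have not exchanged the lead by time $N$. In the i.i.d.\ case, $c_N=2\binom{2N}{N}4^{-N}\sim2/\sqrt{\pi N}$. An exchangeable sequence can be much less concordant than this at a prescribed large horizon, but not at all large horizons.

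\begin{proposition}
For every $N\ge2$, the minimum of $c_N$ over all exchangeable sequences is
\[
1-(N-1)N^{-N/(N-1)},
\]
which is asymptotic to $(\log N)/N$. On the other hand, every exchangeable sequence satisfies
\[
\sum_{N\ge1}c_Nz^N\ge\sum_{N\ge1}2\binom{2N}{N}4^{-N}z^N,\qquad0<z<1,
\]
and therefore $\limsup_{N\to\infty}\sqrt{\pi N}\,c_N\ge2$.
\end{proposition}

\begin{proof}
The first assertion is Proposition~\ref{prop:far} with $n_j=j$. For these times, $\xi$ and $\nu$ do not depend on $N$, and Proposition~\ref{prop:moment} bounds the conditional probability of concordance from below by $\int t^N\nu(dt)$. For $N=1$ both quantities equal $1$. Multiplying by $z^N$, summing, using~\eqref{eq:nu} and taking expectations, we get $\sum_{N\ge1}c_Nz^N\ge2(1-z)^{-1/2}-2$, which is the stated inequality. Its right-hand side diverges as $z\to1$. Hence the ratio of $c_N$ to its i.i.d.\ value cannot eventually stay below a constant smaller than $1$.
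\end{proof}

\section{Conclusion and open problems}

A common random environment cannot reduce Kendall's tau of the maximum process at any set of times whose last element is at most twice the first. Over longer horizons it can. When consecutive times are at least $n_1$ apart, the largest possible reduction is produced by random sign sequences and depends only on the ratio of the last time to the first. For two times, this determines the exact range of Kendall's tau.

Two problems are left open. For $d\ge3$, our results do not give the minimum of Kendall's tau when $n_d>2n_1$ and some gap is smaller than $n_1$. It would be interesting to know whether it is always attained by an i.i.d.\ sequence or by a random sign sequence. For Spearman's rho we have found the minimum only when $k=n$, and we do not know whether it equals $1-2\Delta_{n,n+k}$ for $k>n$.

\end{document}
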